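\documentclass[12pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\F}{\mathcal F}

\newtheorem{proposition}{\large Proposition}
\newtheorem{corollary}[proposition]{\large Corollary}

\begin{document}
\title{Moments of all orders and the tail of the stopped value in Robbins' problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $\tau_n$ be the stopping rule that minimises the $p$th moment of the {\it rank} of an observation chosen from $n$ independent uniform variables. Gnedin and Iksanov proved that the scaled {\it value} $nX_{\tau_n}$ has a bounded $p$th moment. We show, for every $p>0$, that the critical exponent is $p+1$. The scaled value has a limit law with tail of order $y^{-p-1}$. Its $q$th moment converges for $0<q<p+1$, grows like $\log n$ for $q=p+1$, and grows like $n^{q-p-1}$ for $q>p+1$. The asymptotics of the tail and of the divergent moments are explicit up to one common positive factor, and they hold for the rank too. For $q\ge p$ we also find the order of the largest $q$th moment among randomised rules whose risk is within a given distance of the minimum.
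\end{abstract}

\paragraph{1.} An observer inspects independent uniform $[0,1]$ variables $X_1,\dots,X_n$ in turn, and has to choose one of them at the moment it appears. Write $R_j=\#\{i\le n: X_i\le X_j\}$ for the rank of $X_j$. A {\it rule} is a stopping time $\sigma\in\{1,\dots,n\}$ of the filtration in which $\F_k$ is generated by $\F_0$ and $X_1,\dots,X_k$. Here $\F_0$ is independent of the sample and allows for randomisation. Fix $p>0$, let $v_n$ be the minimum of $\ex R_\sigma^p$ over all rules, and let $\tau_n$ attain it. The case $p=1$ is Robbins' problem \cite{BrSurv}. The optimal rule depends on the entire past, even as $n\to\infty$ \cite{GnRank}, and no explicit form of it is known for general $n$.

Gnedin and Iksanov \cite{GnIks} settled a conjecture from \cite{Assaf,BrSw} by showing that, for arbitrary random indices $\sigma_n$,
\begin{equation}\label{GI}
\limsup_n \ex R_{\sigma_n}^p<\infty\quad\Longrightarrow\quad \limsup_n n^p\,\ex X_{\sigma_n}^p<\infty .
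\end{equation}
Thus $n^p\,\ex X_{\tau_n}^p$ is bounded. Their argument gives neither convergence of this sequence nor any higher moment. Sharp moment conditions for sums with an arbitrary random index were later found in \cite{HPS}. Recent work on the case $p=1$ is mostly about the value: Gnedin and Carreira \cite{GnCar} bound $\lim v_n$ and the rate of convergence, and Grau Ribas and S\'anchez Gal\'an \cite{GS} prove $2.303<\lim v_n<2.3083$. Limit laws of the stopped value are known when the loss is the value itself \cite{KK}, and explicit calculations are available for memoryless rules \cite{GnRank,GnCar,GS}. For $\tau_n$ we are not aware of a moment bound of order higher than $p$.

We shall determine the behaviour of all positive moments. The answer involves the numbers
\begin{equation}\label{bh}
b_1=1,\qquad b_{m+1}^p=b_m^p-\frac{p}{p+1}\,b_m^{p+1},\qquad
h_m=\lim_{N\to\infty}N^{p+1}\prod_{j=m+1}^N(1-b_j),
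\end{equation}
which satisfy $b_m\sim(p+1)/m$ and $h_m\sim m^{p+1}$, and the function
$$G(x)=\sum_{m\ge1}h_m(b_m-x)^+,\qquad 0<x<1.$$

\begin{proposition}\label{main}
For every $p>0$ the triple $(\tau_n/n,\,nX_{\tau_n},\,R_{\tau_n})$ converges in distribution to a limit $(T,S,R)$. There is a constant $\kappa=\kappa(p)\in(0,\infty)$ such that the following holds with $\gamma=\kappa(p+1)^{p+1}/(p+2)$.

{\rm (i)} The moments $\ex S^q$ and $\ex R^q$ are finite for $0<q<p+1$, and as $n\to\infty$
$$
n^q\,\ex X_{\tau_n}^q\sim
\begin{cases}
\ex S^q, & 0<q<p+1,\\[2pt]
(p+1)\,\gamma\,\log n, & q=p+1,\\[2pt]
\displaystyle \frac{\kappa}{q+1}\Big(\sum_{m\ge1}h_mb_m^{q+1}\Big)\,n^{q-p-1}, & q>p+1.
\end{cases}
$$
The same is true of $\ex R_{\tau_n}^q$, with $\ex R^q$ in the first line.

{\rm (ii)} As $y\to\infty$, $\pr(S>y)\sim\pr(R>y)\sim\gamma y^{-p-1}$. If $y_n\to\infty$ and $\limsup y_n/n<1$, then
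$$\pr(nX_{\tau_n}>y_n)\sim\pr(R_{\tau_n}>y_n)\sim\kappa\, n^{-p-1}G(y_n/n),$$
and for $y_n=o(n)$ this is asymptotic to $\gamma y_n^{-p-1}$.
\end{proposition}

\noindent In Robbins' problem, for instance, $n\,\ex X_{\tau_n}$ converges, while the variances of $nX_{\tau_n}$ and $R_{\tau_n}$ are both asymptotic to $\frac83\kappa\log n$. We identify $\kappa$ as $\lim_{\epsilon\downarrow0}\epsilon^{-p-1}\pr(T>1-\epsilon)$, but we do not evaluate it.

The second result says how much of the gain over \eqref{GI} is left when the rule is not optimal. Call $\ex R_\sigma^p-v_n$ the {\it regret} of $\sigma$. Let $\Lambda_n$ be $1$, $\log(n+1)$ or $n^{q-p-1}$ according as $q<p+1$, $q=p+1$ or $q>p+1$.

\begin{proposition}\label{stab}
Let $q\ge p>0$. There are constants $c,C\in(0,\infty)$, depending only on $p$ and $q$, such that for all $n$ and $0\le\delta\le n^p$:

{\rm (i)} every rule $\sigma$ with regret at most $\delta$ satisfies $\pr(\sigma\ne\tau_n)\le C\sqrt\delta$;

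{\rm (ii)} with the supremum taken over all such rules,
$$c\,(\Lambda_n+\delta n^{q-p})\le\sup_\sigma\, n^q\,\ex X_\sigma^q\le C\,(\Lambda_n+\delta n^{q-p}).$$
\end{proposition}

\noindent In particular, the exponent in the conclusion of \eqref{GI} cannot be raised even for rules whose regret tends to zero.

The plan is to compare $\tau_n$ with the rule that minimises $\ex X_\sigma^p$. For $p=1$ this is Moser's rule \cite{Moser}, which also serves as the reference rule in \cite{GnCar,GS}. When $m$ observations remain, the thresholds of the two rules agree up to a relative error which is a positive power of $m/n$. These errors are small enough to change the probability of a late stop only by a constant factor. According to \cite{GS}, the preprint \cite{He} studies the optimal threshold near the end in the Poisson form of Robbins' problem. We have not seen that preprint, and claim no priority for the first-order behaviour of that threshold.

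\paragraph{2.} We start with a pathwise inequality, which needs no adaptedness. The idea of bounding all order statistics by their ranks plus one random error is taken from \cite{GnIks}. We need a two-sided version with a multiplier close to $1$, and with an error that does not involve a prescribed observation $X_k$.

Throughout, $c$ and $C$ are positive finite constants that may change from line to line. They may depend on $p$ and on other fixed exponents, but not on $n$, $k$ or the rule. For $1\le k\le n$ put
$$\nu_k(x)=\#\{j\ne k:X_j\le x\},\qquad H_k=\sup_{0\le x\le1}\frac{1+|\nu_k(x)-nx|}{(1+nx)^{2/3}}\ \ge1 .$$

\begin{proposition}\label{path}
For every $r>0$ we have $\sup_{n,k}\ex H_k^r<\infty$. For every $q>0$,
\begin{equation}\label{pw}
|R_j^q-(nX_j)^q|\le\eta\,(nX_j)^q+C\,(H_k/\eta)^{3q},\qquad 1\le j,k\le n,\quad 0<\eta\le1 .
\end{equation}
\end{proposition}

\begin{proof}
For $1\le i\le n$ the count $\nu_k(i/n)$ is binomial with mean in $[i-1,i]$. Rosenthal's inequality gives $\ex|\nu_k(i/n)-i|^r\le Ci^{r/2}$ for $r\ge2$. Hence $D=\max_i i^{-2/3}|\nu_k(i/n)-i|$ satisfies $\ex D^r\le C\sum_i i^{-r/6}\le C$ for $r>6$. By monotonicity of $\nu_k$ we have $H_k\le2+D$ a.s., which proves the first claim.

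Put $y=nX_j$. Since $R_j-\nu_k(X_j)\in\{0,1\}$, we have $|R_j-y|\le H_k(1+y)^{2/3}$. Choose $c\in(0,1)$ so that, for all $\eta\in(0,1]$, $|u-1|\le c\eta$ implies $|u^q-1|\le\eta$. Let $y_0=(2H_k/(c\eta))^3$. If $y\ge y_0$, then $|R_j/y-1|\le2H_ky^{-1/3}\le c\eta$, and the first term in \eqref{pw} suffices. If $y<y_0$, then both $y$ and $R_j$ are at most $2y_0$, and the second term suffices.
\end{proof}

\begin{corollary}\label{equiv}
For $q>0$ and arbitrary random indices $\sigma_n\in\{1,\dots,n\}$, the sequence $\ex R_{\sigma_n}^q$ is bounded if and only if $n^q\,\ex X_{\sigma_n}^q$ is bounded. If either tends to infinity, their ratio tends to $1$.
\end{corollary}

\begin{proof}
By \eqref{pw} they differ by at most $\eta\, n^q\,\ex X_{\sigma_n}^q+C\eta^{-3q}$ for every $\eta\in(0,1]$.
\end{proof}

\paragraph{3.} We now compare the two stopping problems. From here on the symbols $k,m,s$ are tied by
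$$m=n+1-k,\qquad s=m/n,$$
so that $m$ counts the observations $X_k,\dots,X_n$. We often use the bound $\sum_{j\le m}j^{-1}(j/n)^\alpha\le Cs^\alpha$, valid for fixed $\alpha>0$.

The recursion in \eqref{bh} reads $b_{m+1}^p=\ex(X_1\wedge b_m)^p$. By backward induction, for $m\ge2$ the minimum of $\ex X_\sigma^p$ for $m-1$ observations is $b_m^p$. We refer to the rule attaining it as Moser's rule. From $b_{m+1}^{-1}=b_m^{-1}(1-pb_m/(p+1))^{-1/p}$ we get
$$\frac1{p+1}\le\frac1{b_{m+1}}-\frac1{b_m}\le\frac1{p+1}+Cb_m ,$$
and therefore
$$c/m\le b_m\le(p+1)/m,\qquad b_m=(p+1)/m+O(m^{-2}\log(m+1)).$$
The numbers $\log(1-b_j)-(p+1)\log(1-1/j)$, $j\ge2$, are thus absolutely summable. It follows that $h_m$ exists, is positive, and satisfies $h_m\sim m^{p+1}$ and $h_{m-1}=(1-b_m)h_m$. A Riemann sum approximation gives
\begin{equation}\label{G}
\lim_{x\downarrow0}x^{p+1}G(x)=\int_0^{p+1}u^p(p+1-u)\,du=\frac{(p+1)^{p+1}}{p+2}.
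\end{equation}
Hence $x^{p+1}G(x)$ extends to a positive continuous function on $[0,1)$.

For the rank problem let $L_k=\ex[R_k^p\,|\,\F_k]$ and $J_n=L_n$. For $k<n$ let
$$V_k=\ex[J_{k+1}\,|\,\F_k],\qquad J_k=L_k\wedge V_k,\qquad \Delta_k=L_k-V_k .$$
Then $v_n=\ex J_1$, and $V_k$ is the minimum of $\ex[R_\sigma^p\,|\,\F_k]$ over rules $\sigma>k$. Take expectations in $L_\sigma=J_1+\sum_{k<\sigma}(J_{k+1}-J_k)+(L_\sigma-J_\sigma)$. This gives the standard decomposition of the regret (compare \cite[Proposition 3]{GS}),
\begin{equation}\label{regret}
\ex R_\sigma^p-v_n=\sum_{m=2}^n\delta_m,\qquad \delta_m=\ex[\Delta_k^+;\sigma=k]+\ex[\Delta_k^-;\sigma>k].
\end{equation}

We recall why the optimal rule has thresholds \cite{BrFer,GnRank}. Let $k<n$, freeze $X_1,\dots,X_{k-1}$, and regard $L_k,V_k,\Delta_k$ as functions of $x=X_k$. With $I(x)=\#\{j<k:X_j\le x\}$,
\begin{equation}\label{L}
L_k(x)=\ex\big(1+I(x)+{\rm Bin}(m-1,x)\big)^p\ \ge\ \max\{1+I(x),\,mx\}^p .
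\end{equation}
The bound by $(mx)^p$ follows from Jensen's inequality and $\ex(1+{\rm Bin}(m-1,x))^{-1}\le1/(mx)$. The function $L_k$ is strictly increasing. The function $V_k$ is nonincreasing, since raising $X_k$ cannot raise the rank of a later observation. So $\Delta_k$ is strictly increasing, and $\pr(\Delta_k=0)=0$. By \eqref{regret} the optimal rule is a.s.\ unique and equals
$$\tau_n=\min\{k:X_k\le\theta_k\},$$
where $\theta_n=1$ and, for $k<n$, $\theta_k=\sup\{x\in[0,1]:\Delta_k(x)\le0\}$ with $\sup\emptyset=0$. The threshold $\theta_k$ is $\F_{k-1}$-measurable.

Put $\beta=p/(6p+2)$ and $U_k=X_k/b_m$.

\begin{proposition}\label{thr}
There are $\F_{k-1}$-measurable variables $Z_k\ge1$, with $\sup_{n,k}\ex Z_k^r<\infty$ for every $r>0$, such that for $k<n$, almost surely,
\begin{equation}\label{key}
\Big|\frac{\Delta_k}{(nb_m)^p}-(U_k^p-1)\Big|\le s^{2\beta}\Big(\frac{U_k^p}2+Z_k\Big),\qquad V_k\le Cs^{-p}Z_k .
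\end{equation}
Moreover, for all $a>0$, $r\ge1$ and $1\le k\le n$,
\begin{equation}\label{theta}
\big\|(\theta_k/b_m)^a-1\big\|_r\le Cs^{2\beta}.
\end{equation}
\end{proposition}

\begin{proof}
Since $H_k$ is a function of the observations other than $X_k$, the variable $W_k=\ex[H_k^{3p}\,|\,\F_k]$ has an $\F_{k-1}$-measurable version. By Proposition \ref{path} each of its moments is bounded uniformly in $n$ and $k$. Apply \eqref{pw} with $q=p$ and condition on $\F_k$. Taking first $j=k$, and then $j=\sigma$ and minimising over rules $\sigma>k$, we obtain
\begin{align*}
|L_k-(nX_k)^p|&\le\eta(nX_k)^p+C\eta^{-3p}W_k,\\
|V_k-(nb_m)^p|&\le\eta(nb_m)^p+C\eta^{-3p}W_k .
\end{align*}
Choose $\eta=s^{2\beta}/2$. Then $\eta^{-3p}(nb_m)^{-p}\le Cs^{p-6p\beta}=Cs^{2\beta}$, and \eqref{key} holds with $Z_k=1+CW_k$.

For $k=n$ the left side of \eqref{theta} is zero. Let $k<n$ and write $e=s^{2\beta}\le1$. For almost every $x<\theta_k$ we have $\Delta_k(x)\le0$, so \eqref{key} gives
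$$(x/b_m)^p\le\frac{1+eZ_k}{1-e/2}\le1+3eZ_k .$$
For almost every $x>\theta_k$ we get in the same way
$$(x/b_m)^p\ge\frac{1-eZ_k}{1+e/2}\ge1-3eZ_k .$$
Hence $|(\theta_k/b_m)^p-1|\le3eZ_k$; if $\theta_k$ is $0$ or $1$, the missing side is trivial. Finally use $|u^\alpha-1|\le C(|u-1|+|u-1|^{\alpha\vee1})$, $u\ge0$, with $\alpha=a/p$.
\end{proof}

We shall apply \eqref{theta} on events of small probability, by means of the following observation. Suppose $\|\Phi\|_r\le C_rs^{2\beta}$ for all $r\ge1$. Then for every event $\mathcal A$ and every $K>0$
\begin{equation}\label{rare}
\ex[\,|\Phi|;\mathcal A\,]\le s^\beta\,\pr(\mathcal A)+C_Ks^K .
\end{equation}
Indeed, $\ex[\,|\Phi|;|\Phi|>s^\beta]\le s^{-\beta(r-1)}\ex|\Phi|^r\le C_r^r\,s^{\beta(r+1)}$, and $r$ is arbitrary.

\paragraph{4.} Next we find the probability that $\tau_n$ reaches the last $m$ observations. Put
$$a_m=\pr(\tau_n\ge k),\qquad u_m=\frac{n^{p+1}a_m}{h_m},\qquad \kappa_n=u_1=\frac{n^{p+1}\pr(\tau_n=n)}{h_1}.$$

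\begin{proposition}\label{surv}
We have $\sup_n\kappa_n<\infty$, $\liminf_n\kappa_n>0$, and
$$|u_m-\kappa_n|\le Cs^\beta,\qquad 1\le m\le n .$$
In particular, $a_m\le Cs^{p+1}$.
\end{proposition}

\begin{proof}
For $m\ge2$ we have $a_{m-1}=a_m-\ex[\theta_k;\tau_n\ge k]$ and $h_{m-1}=(1-b_m)h_m$, so that
$$u_{m-1}-u_m=\frac{n^{p+1}b_m}{h_{m-1}}\;\ex[1-\theta_k/b_m;\ \tau_n\ge k].$$
By \eqref{theta} and \eqref{rare}, for every $K>0$,
\begin{equation}\label{step}
|u_{m-1}-u_m|\le m^{-1}\big(Cs^\beta u_m+C_Ks^K\big),
\end{equation}
where $C$ does not depend on $K$. With $K=\beta$ this gives $1+u_{m-1}\le(1+u_m)(1+Cs^\beta/m)$. Since $u_n=n^{p+1}/h_n$ is bounded, the $u_m$ are bounded uniformly in $m$ and $n$. Summing \eqref{step} now yields $|u_m-u_1|\le Cs^\beta$.

For the lower bound we first prove a crude estimate. There is $B=B(p)$ such that, for every $\epsilon\in(0,1/4)$ and all sufficiently large $n$,
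\begin{equation}\label{crude}
a_l\ge\epsilon^B/4,\qquad\text{where } l=\lceil\epsilon n\rceil .
\end{equation}
Let $B\ge32$, to be fixed below. Let $\mathcal A$ be the event that $X_k>B/m$ for all $k\le n-l$. Then $\pr(\mathcal A)=\prod_{m=l+1}^n(1-B/m)\to\epsilon^B$. Under $\mathbb Q=\pr(\,\cdot\,|\,\mathcal A)$ the observations are independent, and each is stochastically at least as large as a uniform variable. We bound $V_k$ from above and $L_k$ from below, for all $k\le n-l$ at once.

By Daniels' theorem \cite{Dan}, the event
$$\mathcal A_1=\big\{\#\{j\le n:X_j\le x\}\le4nx\ \text{ for all }x\in[0,1]\big\}$$
has $\pr$-probability $3/4$. It is increasing in each $X_j$, so $\mathbb Q(\mathcal A_1)\ge3/4$. Suppose the first $k$ observations obey the bound defining $\mathcal A_1$, and continue with Moser's rule $\rho$ on $m-1$ fresh uniform observations. The resulting rank is at most $4nX_\rho$ plus the rank of $X_\rho$ among the fresh observations. The latter rank has a bounded $p$th moment by Corollary \ref{equiv}, and $\ex X_\rho^p=b_m^p$. Hence $V_k\le C_0s^{-p}$ on $\mathcal A_1$, where $C_0$ depends only on $p$.

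Let $I'(x)$ count the observations not exceeding $x$ among the first $\lceil n/2\rceil$. For $4B/n\le x\le1$, each of these is counted with $\mathbb Q$-probability at least $x-2B/n\ge x/2$. Chebyshev's inequality gives $\mathbb Q(I'(x)<nx/8)\le16/(nx)$. Sum this over the points $x=2^i\cdot4B/n\le1$, $i\ge0$, and use monotonicity. We find that
$$\mathcal A_2=\{I'(x)\ge nx/16\ \text{ for all }x\in[4B/n,1]\}$$
has $\mathbb Q$-probability at least $1-8/B\ge3/4$. Now work on $\mathcal A\cap\mathcal A_2$, with $k\le n-l$. If $m\ge n/4$, then \eqref{L} gives $L_k\ge B^p\ge(B/4)^ps^{-p}$. If $m<n/4$, then $k>\lceil n/2\rceil$ and $X_k>4B/n$, so \eqref{L} gives $L_k\ge I'(X_k)^p\ge(B/16)^ps^{-p}$.

Fix $B$ so that $(B/16)^p>C_0$. On $\mathcal A\cap\mathcal A_1\cap\mathcal A_2$ the optimal rule rejects the first $n-l$ observations. Thus $a_l\ge\pr(\mathcal A)/2$, which proves \eqref{crude}.

Put $u^*=\max_{m\le l}u_m$. By \eqref{crude}, $u^*\ge c\epsilon^B$ for large $n$, with $c$ independent of $\epsilon$. Summing \eqref{step} over $m\le l$ with $K=B+1$, we get
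$$u^*-\kappa_n\le C\epsilon^\beta u^*+C\epsilon^{B+1},$$
with $C$ also independent of $\epsilon$. For a sufficiently small fixed $\epsilon$ and all large $n$, this gives $\kappa_n\ge u^*/2-C\epsilon^{B+1}\ge c\epsilon^B/4$.
\end{proof}

\paragraph{5.} The moments and the tail of the stopped value can now be expressed through $\kappa_n$.

\begin{corollary}\label{fin}
For $q>0$, and uniformly in $p+1\le y<n$,
\begin{align}
n^q\,\ex X_{\tau_n}^q&=\frac{\kappa_n\,n^{q-p-1}}{q+1}\sum_{m=1}^nh_mb_m^{q+1}+O\Big(n^{q-p-1}\sum_{m=1}^nm^{p-q}s^\beta\Big),\label{mom}\\
\pr(nX_{\tau_n}>y)&=\kappa_n\,n^{-p-1}G(y/n)+O(y^{-p-1-\beta}).\label{tail}
\end{align}
\end{corollary}

\begin{proof}
Given $\F_{k-1}$, the variable $X_k$ is uniform. Hence
$$\ex X_{\tau_n}^q=\sum_k\frac{\ex[\theta_k^{q+1};\tau_n\ge k]}{q+1},\qquad
\pr(X_{\tau_n}>x)=\sum_k\ex[(\theta_k-x)^+;\tau_n\ge k].$$
By Proposition \ref{surv}, for any $\Phi$ as in \eqref{rare},
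\begin{equation}\label{two}
a_m=\kappa_nn^{-p-1}h_m+O(s^{p+1+\beta}),\qquad \ex[\,|\Phi|;\tau_n\ge k]=O(s^{p+1+\beta}).
\end{equation}
The choice $\Phi=(\theta_k/b_m)^{q+1}-1$ gives \eqref{mom}.

For the tail put $x=y/n$ and $w_m=b_m\min\{1,(b_m/x)^{p+2}\}$. Then $(b_m-x)^+\le w_m$, and
$$|(\theta_k-x)^+-(b_m-x)^+|\le|\theta_k-b_m|\,1_{\{\theta_k\vee b_m>x\}}\le w_m\Phi,$$
where $\Phi=|\theta_k/b_m-1|\,\max\{1,\theta_k/b_m\}^{p+2}$. This $\Phi$ is admissible in \eqref{rare}, by \eqref{theta} and the Cauchy--Schwarz inequality. Replace $\theta_k$ by $b_m$, and then $a_m$ by $\kappa_nn^{-p-1}h_m$. By \eqref{two} and $\beta<1$, the total error is at most
$$C\sum_mw_ms^{p+1+\beta}\le Cn^{-p-1-\beta}\Big(\sum_{m\le1/x}m^{p+\beta}+x^{-p-2}\sum_{m>1/x}m^{\beta-2}\Big)\le Cy^{-p-1-\beta}.$$
The terms of $G(x)$ with $m>n$ vanish, because for them $b_m\le(p+1)/n\le x$.
\end{proof}

Note that $h_mb_m^{q+1}\sim(p+1)^{q+1}m^{p-q}$. For $q<p+1$ both terms in \eqref{mom} are therefore bounded. For $q=p+1$ the error term is bounded, and for $q>p+1$ it is $o(n^{q-p-1})$ by dominated convergence. Thus
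\begin{equation}\label{three}
n^q\,\ex X_{\tau_n}^q=
\begin{cases}
O(1),&q<p+1,\\[2pt]
\displaystyle(\kappa_n+o(1))\,\frac{(p+1)^{p+2}}{p+2}\,\log n,&q=p+1,\\[8pt]
\displaystyle(\kappa_n+o(1))\,\frac{n^{q-p-1}}{q+1}\sum_{m\ge1}h_mb_m^{q+1},&q>p+1.
\end{cases}
\end{equation}

\paragraph{6.} Before passing to the limit we prove Proposition \ref{stab}. Let $\sigma$ have regret at most $\delta$.

\begin{proof}[Proof of Proposition \ref{stab}{\rm(i)}]
Fix $t\in(0,1]$ and $k<n$, and freeze the past as in \eqref{L}. We estimate the length of the set where $|\Delta_k|\le t$. Let $0<x<x'$ be two of its points. By monotonicity, the bound on $V_k$ in \eqref{key} holds at every positive argument, so $L_k(x')\le1+V_k(x')\le Cs^{-p}Z_k$. By \eqref{L},
$$2+I(x)+mx'\le CZ_k^{1/p}/s .$$
For integers $j\ge1$ we have $(j+1)^p-j^p\ge p/(j+1)$. Hence, for a fixed integer $i\ge0$ and with $\zeta$ distributed as ${\rm Bin}(m-2,z)$, Jensen's inequality gives
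\begin{align*}
\frac d{dz}\,\ex\big(1+i+{\rm Bin}(m-1,z)\big)^p&=(m-1)\,\ex\big[(2+i+\zeta)^p-(1+i+\zeta)^p\big]\\
&\ge\frac{p(m-1)}{2+i+mz}.
\end{align*}
Take $i=I(x)$ and integrate over $[x,x']$. Since $I$ is nondecreasing and $V_k$ is nonincreasing,
$$2t\ge\Delta_k(x')-\Delta_k(x)\ge L_k(x')-L_k(x)\ge c\,(x'-x)\,ms\,Z_k^{-1/p}.$$
It follows that $\pr(|\Delta_k|\le t\,|\,\F_{k-1})\le CtZ_k^{1/p}/(ms)$. H\"older's inequality and $a_m\le Cs^{p+1}$ give $\ex[Z_k^{1/p};\tau_n\ge k]\le Cs^{1+p/2}$. Therefore
$$\sum_{k<n}\pr(\tau_n\ge k,\ |\Delta_k|\le t)\le Ct\sum_{m\le n}s^{p/2}/m\le Ct .$$
On the other hand, \eqref{regret} implies $\ex[\,|\Delta_{\sigma\wedge\tau_n}|;\sigma\ne\tau_n]\le\delta$. So $\pr(\sigma\ne\tau_n)\le Ct+\delta/t$. For $0<\delta\le1$ take $t=\sqrt\delta$. For $\delta=0$ let $t\downarrow0$, and for $\delta>1$ there is nothing to prove.
\end{proof}

\begin{proof}[Proof of Proposition \ref{stab}{\rm(ii)}]
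We first bound $A_m=\pr(\sigma\ge k)$. Fix $l\in\{1,\dots,n\}$, and for $l<m\le n$ put
$$\eta_m=\tfrac12\big(s^\beta+(l/m)^{1/2}\big)\in(0,1).$$
Let $c_0=p\wedge1$. If $U_k\le1-\eta_m$, then $1-U_k^p\ge c_0\eta_m$. If in addition $Z_k\le c_0s^{-\beta}/6$, then \eqref{key} gives $\Delta_k^-\ge c_0\eta_m(nb_m)^p/2\ge c\,\eta_ms^{-p}$. Since $Z_k$ and $X_k$ are independent, Markov's inequality gives $\pr(U_k\le1,\ Z_k>c_0s^{-\beta}/6)\le Cs^{p+2}/m$. Split the event $\{\sigma>k\}$ according to whether $U_k>1-\eta_m$, and recall the definition of $\delta_m$ in \eqref{regret}. We obtain
$$A_{m-1}\le\big(1-(1-\eta_m)b_m\big)A_m+C\delta_ms^p/\eta_m+Cs^{p+2}/m .$$
As $\sum_{m=l+1}^n\eta_mb_m\le C$ uniformly in $l$, we have
$$\prod_{l<j<m}\big(1-(1-\eta_j)b_j\big)\le C(l/m)^{p+1}.$$
Iterating from $A_n=1$ and using $1/\eta_m\le2(m/l)^{1/2}$, we arrive at
\begin{equation}\label{Al}
A_l\le C(l/n)^{p+1}+C(l/n)^p\sum_{m>l}\delta_m(l/m)^{1/2}.
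\end{equation}

Call $X_k$ {\it large} if $U_k^p\ge4(1+s^{2\beta}Z_k)$. The last observation is never large. For a large $X_k$, \eqref{key} gives $\Delta_k\ge(nX_k)^p/4$, whence $(nX_k)^q\le4n^{q-p}\Delta_k^+$. By \eqref{regret}, stopping at large observations contributes at most $4\delta n^{q-p}$ to $n^q\,\ex X_\sigma^q$. For the other observations, integrate over $X_k$ and apply \eqref{rare} with $\Phi=(1+s^{2\beta}Z_k)^{(q+1)/p}-1$:
\begin{align*}
\ex[(nX_k)^q;\ \sigma\ge k,\ X_k\text{ not large}]&\le Cn^qb_m^{q+1}\,\ex[1+\Phi;\ \sigma\ge k]\\
&\le Cm^{-1}s^{-q}(A_m+s^{p+1}).
\end{align*}
By \eqref{Al} and $q\ge p$, the sum of these bounds is at most
$$C\sum_{l\le n}l^{-1}(l/n)^{p+1-q}+Cn^{q-p}\sum_m\delta_m\,m^{-1/2}\sum_{l<m}l^{-1/2}\le C(\Lambda_n+\delta n^{q-p}).$$
This proves the upper bound.

For the lower bound, note first that $n^q\,\ex X_{\tau_n}^q\ge c\Lambda_n$. This follows from $X_{\tau_n}\ge\min_jX_j$ when $q<p+1$, and from \eqref{three} and Proposition \ref{surv} otherwise. Next consider the rule that takes $X_n$ with probability $\delta n^{-p}$, independently of the sample, and follows $\tau_n$ otherwise. Its regret is at most $\delta$, and it has $n^q\,\ex X_\sigma^q\ge\delta n^{q-p}/(q+1)$.
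\end{proof}

\paragraph{7.} It remains to prove convergence. We use the device of revealing the largest observations in advance, by which monotonicity of $v_n$ is shown in \cite{BrFer} (see also \cite[Proposition 2.1]{GnCar}). Combined with Proposition \ref{stab}(i), it couples the optimal rules themselves.

\begin{proof}[Proof of Proposition \ref{main}]
Let $X_1',\dots,X_N'$ be a uniform sample of size $N>n$, with ranks $R_i'$ and optimal rule $\tau_N$. Let $i_1<\dots<i_n$ be the positions of the $n$ smallest observations, and let $Y$ be the $(n+1)$st smallest value. Let $\F_0$ be generated by the positions and values of the $N-n$ largest observations. The variables $X_j=X'_{i_j}/Y$, $1\le j\le n$, are independent, uniform, and independent of $\F_0$. Put
$$\sigma=\min\{j:i_j\ge\tau_N\},\qquad \min\emptyset=n .$$
This is a rule for $X_1,\dots,X_n$, because $X_1',\dots,X'_{i_j}$ can be recovered from $\F_j$. If $R'_{\tau_N}\le n$, then $i_\sigma=\tau_N$ and $R_\sigma=R'_{\tau_N}$. Otherwise $R_\sigma\le n<R'_{\tau_N}$. Hence $v_n\le\ex R_\sigma^p\le v_N$. The sequence $v_n$ is bounded, by Corollary \ref{equiv} applied to Moser's rule. So it increases to a finite limit $v$, and the regret of $\sigma$ is at most $v-v_n$.

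By Proposition \ref{stab}(i) and Markov's inequality, outside an event of probability at most $C\sqrt{v-v_n}+vn^{-p}$ we have
\begin{equation}\label{couple}
\big(\tau_N/N,\ NX'_{\tau_N},\ R'_{\tau_N}\big)=\big(i_{\tau_n}/N,\ (NY/n)\,nX_{\tau_n},\ R_{\tau_n}\big).
\end{equation}
As $N\to\infty$, the vector $(i_j/N)_{j\le n}$ converges in law to the order statistics of $n$ uniform variables, and $NY$ converges in law to a gamma variable with shape $n+1$. So $\max_j|i_j/N-j/n|$ and $|NY/n-1|$ tend to zero in probability when first $N\to\infty$ and then $n\to\infty$. Also, $nX_{\tau_n}$ is tight by \eqref{three}. Let $\mu_n$ be the law of $(\tau_n/n,nX_{\tau_n},R_{\tau_n})$, and let $d$ be the Prokhorov distance. Then \eqref{couple} gives $\lim_n\limsup_Nd(\mu_n,\mu_N)=0$. Thus $(\mu_n)$ is a Cauchy sequence, and it converges to the law of a triple $(T,S,R)$.

Take $\epsilon\in(0,1)$ with $\pr(T=1-\epsilon)=0$, and $m=\lceil\epsilon n\rceil$. Then $u_m\to\epsilon^{-p-1}\pr(T>1-\epsilon)$, and Proposition \ref{surv} gives
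$$\limsup_n\big|\kappa_n-\epsilon^{-p-1}\pr(T>1-\epsilon)\big|\le C\epsilon^\beta .$$
Letting $\epsilon\downarrow0$, we see that $\kappa_n$ converges to $\kappa=\lim_{\epsilon\downarrow0}\epsilon^{-p-1}\pr(T>1-\epsilon)$. By Proposition \ref{surv}, $0<\kappa<\infty$.

By \eqref{three} and Corollary \ref{equiv}, all moments of $nX_{\tau_n}$ and $R_{\tau_n}$ of order below $p+1$ are bounded. By uniform integrability they converge to the corresponding moments of $S$ and $R$. For $q\ge p+1$, part (i) follows from \eqref{three}, $\kappa_n\to\kappa$ and Corollary \ref{equiv}.

The claims of (ii) about $nX_{\tau_n}$ follow from \eqref{tail} and \eqref{G}, since $x^{p+1}G(x)$ is bounded away from zero on compact subsets of $[0,1)$. Letting $n\to\infty$ in \eqref{tail} gives $\pr(S>y)=\gamma y^{-p-1}+O(y^{-p-1-\beta})$, first at continuity points $y>p+1$ and then, by right continuity, for all $y\ge p+1$.

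For the rank fix $\lambda>1$, and define $\eta$ by $\lambda=(1+\eta)/(1-\eta)$. In \eqref{pw} with $q=1$, the last term exceeds $\eta y$ with probability at most $C_\lambda y^{-p-2}$. Therefore
$$\pr(nX_{\tau_n}>\lambda y)-C_\lambda y^{-p-2}\le\pr(R_{\tau_n}>y)\le\pr(nX_{\tau_n}>y/\lambda)+C_\lambda y^{-p-2}.$$
Insert \eqref{tail}, and either put $y=y_n$ and let $n\to\infty$, or let $n\to\infty$ and then $y\to\infty$. Finally let $\lambda\downarrow1$. Since $x^{p+1}G(x)$ is uniformly continuous on compact subsets of $[0,1)$, the remaining claims of (ii) follow.
\end{proof}

\paragraph{8.} The limit $(T,S,R)$ can be read off the Poisson form of the problem. There the observations are the atoms $(t,x)$ of a unit rate Poisson process in $[0,1]\times[0,\infty)$, revealed in the order of $t$ and ranked by $x$. Gnedin \cite{GnRank} showed that this problem, with the $p$th power of the rank as the loss, has an optimal rule $\tau_\infty$, and that its risk equals $v=\lim v_n$. The value it selects has a finite $p$th moment \cite{GnIks}.

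\begin{corollary}
The time, value and rank of the atom selected by $\tau_\infty$ have the joint law of $(T,S,R)$. In particular, for $q>0$ the value and the rank have finite $q$th moments if and only if $q<p+1$.
\end{corollary}

\begin{proof}
Repeat the coupling of paragraph 7 with the Poisson process in place of the sample of size $N$. The ordered arrival times of the $n$ lowest atoms replace the $i_j/N$, and the $(n+1)$st lowest value replaces $NY$. Let $\F_0$ be generated by these $n$ times and by all the other atoms. Then $\tau_\infty$ induces a rule for $n$ observations with regret at most $v-v_n$. So the analogue of \eqref{couple} holds with probability tending to $1$, and $\mu_n$ converges to the law of the triple selected by $\tau_\infty$. The statement about moments follows from Proposition \ref{main}(ii).
\end{proof}

\end{document}
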